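\documentclass[runningheads]{llncs}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\begin{document}

\title{The Approximation Theorem for the DirectRanker Revisited:\\ A Short Proof by Signed Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Approximation Theorem for the DirectRanker Revisited}
\institute{}
\maketitle

\begin{abstract}
K\"oppel et al.\ proved that their pairwise ranking network, the DirectRanker, can approximate a continuous order on a convex open feature space whenever the distance between relevance classes is a metric. We give a short, self-contained proof. It rests on one identity: the signed distances around any three classes sum to zero. The identity shows at once that the order is given by a score and that this score is $1$-Lipschitz. An approximating network can then be written down directly, without the universal approximation theorem.
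\end{abstract}

\section{Introduction}
A retrieval system has to sort documents by relevance, and a pairwise ranker does so by comparing two documents at a time. In RankNet \cite{ranknet} and in the DirectRanker of K\"oppel, Segner, Wagener, Pensel, Karwath and Kramer \cite{koppel}, the comparison is the sign of a difference $g(x)-g(y)$, where $g$ is computed by a neural network. It is immediate that such comparisons form an order. The substantial question is which orders arise in this way. The main result of \cite{koppel} on this question, Theorem~4 there, gives a sufficient condition on convex feature spaces. This note contributes the following:
\begin{enumerate}[itemsep=2pt]
\item We prove that theorem from one symmetric identity. The only topological fact used is that a line segment is connected.
\item The proof gives more than the original statement. The feature space need not be open, and score differences are exactly the signed distances between relevance classes. In particular, the score is Lipschitz.
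\item The Lipschitz bound lets a classical explicit formula replace the universal approximation theorem. The same formula reduces the discrete case, Theorem~3 of \cite{koppel}, to a few lines.
\end{enumerate}
Section~\ref{sec:related} reviews earlier proofs and identifies the ideas we borrow. Section~\ref{sec:approach} contains the proofs and ends with the main result, Theorem~\ref{thm:main}. Section~\ref{sec:analysis} compares the argument with the known ones and examines its hypotheses, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
The closest work is the original proof in \cite{koppel}.\footnote{Theorem numbers and comparisons refer to the arXiv version. We have not compared with the text of the later journal version \cite{koppel25}.} It fixes a base class and scores every other class by its signed distance from the base. It also uses the fact that a segment between two classes meets each intermediate class, and splits the length of the segment at the crossing point. We keep that score and that observation. Our contribution is to turn the observation into an exact identity for arbitrary triples, whose symmetry makes the rest of the original argument unnecessary.

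In economics a score is called a \emph{utility function}. A total quasiorder whose strict upper and lower sets are open has a continuous utility function if the space is connected and separable (Eilenberg \cite{eilenberg}) or second countable (Debreu \cite{debreu}). Either theorem supplies the continuous score sought in \cite{koppel}, even without the metric hypothesis, but citing it only moves the work elsewhere. Elementary proofs are given in \cite{jaffray,rubinstein}, and short proofs of the gap lemma behind Debreu's theorem in \cite{beardon,ouwehand}. The use of Euclidean distance as a utility goes back to Arrow and Hahn \cite{arrowhahn}; see also \cite{alcantud}. We use none of these results.

Three further ingredients are classical, and we prove what we need of each. Pairwise margins that sum to zero around every triangle are differences of scores. This is the solution of Sincov's functional equation \cite{aczel}, familiar in ranking from \cite{hodgerank}. The minimum of cones in Theorem~\ref{thm:net} is the McShane--Whitney extension formula \cite{mcshane,whitney}. The series in Theorem~\ref{thm:discrete} is the textbook utility function on a countable set.

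\section{Signed Distance Approach}\label{sec:approach}
Let $\mathcal F\subset\mathbb R^n$ be a nonempty feature space and $\|\cdot\|$ the Euclidean norm. Following \cite{koppel}, an \emph{order} on $\mathcal F$ is a relation $\succeq$ such that, for all $x,y,z\in\mathcal F$,
\begin{enumerate}[label=(\Alph*),leftmargin=3em]
\item $x\succeq x$,
\item $x\nsucceq y$ implies $y\succeq x$,
\item $x\succeq y$ and $y\succeq z$ imply $x\succeq z$.
\end{enumerate}
A \emph{score} for $\succeq$ is a function $g:\mathcal F\to\mathbb R$ with $x\succeq y\Leftrightarrow g(x)\ge g(y)$.

A DirectRanker computes $r(x,y)=\tau\big(w\cdot(f(x)-f(y))\big)$, where $f$ is an arbitrary neural network, $w$ is a weight vector, and $\tau$ is odd and preserves signs. Thus $r(x,y)=\tau(g(x)-g(y))$ with $g=w\cdot f$. Whatever $g$ is, a function of this form satisfies
\begin{enumerate}[label=(\Roman*),leftmargin=3em]
\item $r(x,x)=0$,
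\item $r(x,y)=-r(y,x)$,
\item $r(x,y)\ge0$ and $r(y,z)\ge0$ imply $r(x,z)\ge0$.
\end{enumerate}
The first two hold because $\tau$ is odd, and the third because $r(x,y)\ge0$ means $g(x)\ge g(y)$. This is Theorem~1 of \cite{koppel}. As in that paper, we now take $\tau=\mathrm{id}$.

The statement that \emph{the DirectRanker can approximate $\succeq$} has two parts:
\begin{enumerate}[label=(\roman*),leftmargin=3em]
\item The order has a continuous score $g$ on all of $\mathcal F$.
\item For every compact $K\subset\mathcal F$, the function $g(x)-g(y)$ is a uniform limit on $K\times K$ of DirectRanker outputs.
\end{enumerate}
In \cite{koppel}, part (i) is proved and part (ii) is left to the universal approximation theorem \cite{hornik}. Our scores will be Lipschitz, and for those (ii) is elementary.

\begin{theorem}\label{thm:net}
The DirectRanker can approximate every order that has a Lipschitz score. Moreover, (ii) then holds for all bounded $K\subset\mathcal F$.
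\end{theorem}
\begin{proof}
Let $g$ be the score and choose $L>0$ with $|g(x)-g(y)|\le L\|x-y\|_1$. Given a nonempty bounded $K$ and $\varepsilon>0$, take a finite $S\subset K$ such that every point of $K$ is within $\ell_1$-distance $\varepsilon/(2L)$ of $S$. Put
\[
 f(x)=\min_{s\in S}\big(g(s)+L\|x-s\|_1\big).
\]
For $x\in K$, the term belonging to $s$ lies between $g(x)$ and $g(x)+2L\|x-s\|_1$. Hence $0\le f-g\le\varepsilon$ on $K$, and $f(x)-f(y)$ is within $\varepsilon$ of $g(x)-g(y)$. Finally, $f$ is a ReLU network, because with $t_+=\max(t,0)$ we have $t=t_+-(-t)_+$, $|t|=t_++(-t)_+$ and $\min(t,u)=t-(t-u)_+$.\qed
\end{proof}

The discrete case is a first application. It is not needed for the main theorem.

\begin{theorem}[Theorem 3 of \cite{koppel}]\label{thm:discrete}
If distinct points of $\mathcal F$ are at distance at least $\delta>0$, the DirectRanker can approximate every order on $\mathcal F$.
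\end{theorem}
\begin{proof}
Bounded subsets of $\mathcal F$ are finite, so we can list its points as $x_1,x_2,\dots$ Put $g(x)=\sum_{k:\,x\succeq x_k}2^{-k}$. If $x\succeq y$, every term of $g(y)$ occurs in $g(x)$. If also $y\nsucceq x$, the term belonging to $x$ itself occurs only in $g(x)$. So $g$ is a score. It takes values in $[0,1]$ and is therefore $(1/\delta)$-Lipschitz. Apply Theorem~\ref{thm:net}.\qed
\end{proof}

We turn to the main theorem. By (B), each $x\in\mathcal F$ splits $\mathcal F$ into three disjoint sets: the points strictly above $x$, those strictly below it, and its relevance class,
\[
 \mathcal P_x=\{y\in\mathcal F\mid x\nsucceq y\},\quad
 \mathcal N_x=\{y\in\mathcal F\mid y\nsucceq x\},\quad
 \partial_x=\{y\in\mathcal F\mid x\succeq y\succeq x\}.
\]
The distance between two classes is $d(\partial_x,\partial_y)=\inf\{\|a-b\| : a\in\partial_x,\ b\in\partial_y\}$.

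\begin{theorem}[Theorem 4 of \cite{koppel}, strengthened]\label{thm:main}
Let $\succeq$ be an order on a convex set $\mathcal F$. Suppose that all $\mathcal P_x$ and $\mathcal N_x$ are open in $\mathcal F$ and that $d$ is a metric on the set of classes. Then $\succeq$ has a score $g$ with
\[
 |g(x)-g(y)|=d(\partial_x,\partial_y)\le\|x-y\|\qquad\text{for all }x,y\in\mathcal F,
\]
and the DirectRanker can approximate $\succeq$.
\end{theorem}
\begin{proof}
Let $r(x,y)=d(\partial_x,\partial_y)$ if $x\succeq y$, and $r(x,y)=-d(\partial_x,\partial_y)$ otherwise. Since $d$ is a metric, $r(x,y)=-r(y,x)$, and $r(x,y)\ge0$ exactly when $x\succeq y$. We claim that
\begin{equation}\label{eq:cycle}
 r(x,y)+r(y,z)+r(z,x)=0\qquad\text{for all }x,y,z\in\mathcal F.
\end{equation}
Permuting the points changes at most the sign of the left side, so we may assume $x\succeq y\succeq z$. The claim then reads $d(\partial_x,\partial_z)=d(\partial_x,\partial_y)+d(\partial_y,\partial_z)$, and ``$\le$'' is the triangle inequality.

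For ``$\ge$'', take $a\in\partial_x$ and $c\in\partial_z$. The segment $[a,c]\subset\mathcal F$ is connected, with $a\notin\mathcal N_y$ and $c\notin\mathcal P_y$, so the disjoint open sets $\mathcal N_y$ and $\mathcal P_y$ cannot cover it. Thus it contains a point $b\in\partial_y$, and
\[
 \|a-c\|=\|a-b\|+\|b-c\|\ge d(\partial_x,\partial_y)+d(\partial_y,\partial_z).
\]
Taking the infimum over $a$ and $c$ proves \eqref{eq:cycle}.

Now fix $z$ and put $g(x)=r(x,z)$. By \eqref{eq:cycle}, $g(x)-g(y)=r(x,y)$. Comparing signs shows that $g$ is a score, and comparing absolute values gives the stated formula. Theorem~\ref{thm:net} applies.\qed
\end{proof}

\section{Analysis of the Proof}\label{sec:analysis}

\subsection{Comparison to Other Proofs}
A proof of (i) must produce a function, show that it is continuous, and show that it represents the order. The known routes do this as follows.
\begin{enumerate}[itemsep=2pt]
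\item The original proof \cite{koppel} obtains continuity from an $\varepsilon$--$\delta$ argument for $|g|$, followed by gluing over two closed sets. It proves $x\succeq y\Rightarrow g(x)\ge g(y)$ by contradiction, with cases for the position of the base point. The converse takes a second contradiction argument and a chain of estimates on infima.
\item The elementary proofs of the general theorem, such as \cite{rubinstein}, select a countable set and show that it is dense in the order. They assign values to its points recursively, extend by a supremum, and then verify representation and continuity.
\item The route through the gap lemma \cite{beardon,debreu,ouwehand} first builds a possibly discontinuous score from a countable base. It then constructs an increasing change of scale that removes the offending gaps in the range, and deduces continuity.
\end{enumerate}
Our proof has no countable set, recursion, extension or change of scale. The base point enters only after \eqref{eq:cycle} is known, so its position creates no cases. Continuity and both directions of the order equivalence are read off from the single equation $g(x)-g(y)=r(x,y)$. In addition, all three routes above go on to need an approximation theorem for continuous functions to reach (ii), whereas our argument includes that step.

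\subsection{Sensitivity to the Hypotheses}
The openness of $\mathcal P_x$ and $\mathcal N_x$ is necessary for (i), since these sets are preimages of open half-lines under any score. The openness of $\mathcal F$, assumed in \cite{koppel}, was not used. Nor did the construction of $g$ use the dimension or the choice of norm. It works unchanged on a convex subset of any normed space, including nonseparable ones, which the theorems of Eilenberg and Debreu do not cover.

The metric hypothesis can be dropped from (i) by Eilenberg's theorem, and we do not claim a new proof of that more general fact. It cannot simply be dropped from our Lipschitz conclusion. Order $\mathbb R^2$ by the continuous score $(s,t)\mapsto se^t$. The class with value $c$ contains $(ce^{-t},t)$ for every $t$, so any two classes are at distance zero. A Lipschitz function that is constant on each class is therefore constant, and cannot be a score.

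\section{Discussion and Conclusions}\label{sec:conclusion}
Under the hypotheses of K\"oppel et al., the distance between relevance classes is additive along the order. The triangle inequality gives one direction and a line segment gives the other. The signed distance is therefore itself a ranking function of the form $g(x)-g(y)$, with $g$ $1$-Lipschitz, and this proves their theorem in full. It also gives the approximation error a direct meaning. The network of Theorem~\ref{thm:net} with accuracy $\varepsilon$ correctly ranks every pair of documents in $K$ whose classes are more than $\varepsilon$ apart.

\end{document}
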